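# Single-Trajectory Learning of Weighted Automata without Random Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for learning a controlled weighted automaton from one trajectory assume that the policy randomizes its actions. We show that memory can replace randomness, and we determine how much memory is needed. With $q$ actions, one fixed cycle of about $q^{2n}$ actions learns every mixing environment of rank $n$ at rate $t^{-1/2}$, with no condition on singular values. Conversely, every deterministic policy that identifies all such environments needs $\Omega_q(b^{2n})$ states, where $b/q\to1$ as $q\to\infty$. For well-conditioned environments a cycle of polynomial length suffices, and an iterated spectral algorithm attains the same rate in polynomial time.

## 1. Introduction

Spectral algorithms recover a weighted automaton from an estimate of its Hankel matrix (Hsu et al., 2012; Balle et al., 2014). They also apply to controlled systems, such as POMDPs and predictive state representations (PSRs) (Boots et al., 2011). Balle & Maillard (2017) analyzed them when the data is a single trajectory produced by a finite-state policy. Their Assumption 1 requires the policy to give every action probability at least $\varepsilon$ at every step. Similar overlap conditions appear in later work on partially observed systems (Hu & Wager, 2023; Zhang & Jiang, 2025).

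Under that assumption the states of the policy are unnecessary for exploration, since a one-state policy already satisfies it. We ask whether the states can do the exploring on their own. *Can a deterministic finite-state policy learn every environment of rank $n$ from a single trajectory, and how many states does it need?*

The obstacle is that the upcoming actions of a deterministic policy are correlated with the hidden state. Empirical Hankel matrices are then biased. A random-looking cycle makes the bias small, but the bias remains as the trajectory grows. We need one finite cycle that works at every accuracy and for every environment, including those chosen with knowledge of the cycle.

The closest earlier work concerns other models. Experiments that identify deterministic machines go back to Moore (1956), and Yannakakis & Lee (1995) build checking sequences from random choices. Like universal traversal sequences (Aleliunas et al., 1979), these rely on the number of candidate machines being finite. In control theory the question is one of persistent excitation. It has been studied for linear systems (Willems et al., 2005), polynomial systems (Sontag, 1979) and switched systems (Petreczky & Bako, 2011). Adapting the classical argument to PSRs gives a policy with $q^{O(n^2)}$ states and no error bound (Remark 1). We know of no earlier finite-sample guarantee for general PSRs under a deterministic finite-state policy.

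We prove three results.

(1) One cycle of $q^{2n-1}\,\mathrm{poly}(n,|\Sigma|)$ actions, where $\Sigma$ is the action–observation alphabet, identifies all environments of rank at most $n$. It learns the mixing ones at rate $t^{-1/2}$ (Section 3).

(2) If random exploration yields a well-conditioned Hankel block and the environment mixes under every action sequence, a cycle of polynomial length suffices. Iterating the spectral algorithm then removes the bias (Section 4).

(3) The growth rate $q^{2n}$ in (1) is optimal as $q\to\infty$, even among policies that react to observations (Section 5).

The key step is to cover the *differences* between environments, after rescaling, by one finite set. For this we use a uniform bound on matrix products that was conjectured by Epperlein & Wirth (2025) and proved by Colbrook & Stepaniants (2026). Section 2 fixes notation, and the Supplementary Material contains the full proofs.

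## 2. Background

Let $\mathcal A$ be a set of $q\ge2$ actions, let $\mathcal O$ be a finite set of at least two observations, and put $\Sigma=\mathcal A\times\mathcal O$. The empty word is $\epsilon$. We write a word over $\Sigma$ as $(u,o)$, with action word $u$ and observation word $o$. Unmarked norms are Euclidean or spectral.

**Environments and weighted automata.** An *environment* is a function $f:\Sigma^\star\to[0,1]$ with $f(\epsilon)=1$ and $\sum_{o}f(w\,(a,o))=f(w)$ for all $w$ and $a$. Thus $f(u,o)$ is the probability of observing $o$ when playing $u$. Define the shifts
$$(zT_\sigma)(w)=z(\sigma w),\qquad T_a=\sum_{o\in\mathcal O}T_{(a,o)},$$
and extend both to words by composition. The *rank* of $f$ is the dimension of $V_f=\operatorname{span}\{fT_w:w\in\Sigma^\star\}$. It is the least number of states of a weighted finite automaton (WFA) $\langle\alpha,\beta,\{A_\sigma\}\rangle$ with $f(w)=\alpha^\top A_w\beta$. We also write $A_a=\sum_oA_{(a,o)}$. A POMDP with $n$ hidden states has rank at most $n$.

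The *states* of $f$ are the points in the closed convex hull of $\{fT_w/f(w):f(w)>0\}$. They are environments, and they form a compact set that each $T_a$ maps into itself.

**Deterministic policies.** A deterministic policy with $k$ states plays an action determined by its state, and then updates the state as a function of the observation. It is *$n$-identifying* if any two environments of rank at most $n$ that give the same law of trajectories have a state in common. This definition disregards transient behavior, which one trajectory cannot reveal. If $f$ and $g$ are irreducible, meaning that $V_f$ and $V_g$ have no nontrivial shift-invariant subspaces, a common state forces $V_f=V_g$. Their transition matrices then agree up to a change of basis.

A *cycle* is a word $W=u_1\cdots u_m$ with blocks $u_j\in\mathcal A^\ell$. Repeating it forever is a deterministic policy with $k=m\ell$ states. We put
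$$Q=q^\ell,\qquad \|z\|_\ell=\Big(\sum_{w\in\Sigma^\ell}z(w)^2\Big)^{1/2}.$$
Since $T_W$ is power-bounded on $V_f$, the Cesàro limit $f_1=\lim_M\frac1M\sum_{i<M}fT_W^i$ exists. The *phases* of $f$ are the states $f_1,\dots,f_m$ given by $f_{j+1}=f_jT_{u_j}$, and $f_{m+1}=f_1$. The *profile* of $f$ is
$$p_f(j,o)=f_j(u_j,o),\qquad 1\le j\le m,\quad o\in\mathcal O^\ell .$$
At each phase, the profile contains the response to only one of the $Q$ possible action blocks.

**Mixing and concentration.** Start from two states of $f$ and play the cycle from the same block. Let $\mu_h$ be the supremum, over these choices, of the total variation distance between the two laws of the $h$-th observation block. We use the mixing coefficient $\eta=1+\sum_{h\ge1}\mu_h$, a block analogue of the one in Balle & Maillard (2017).

For a trajectory of length $t=Mk$, let $\hat p(j,o)$ be the fraction of the $M$ periods in which block $j$ produced $o$. A standard martingale argument gives the following bound (Appendix A).

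**Lemma 1 (Concentration).** *For every fixed vector $v$ and every $s\ge1$,*
$$\mathbb P\Big[|\langle\hat p-p_f,v\rangle|>4\eta\|v\|\sqrt{s/M}\Big]\le2e^{-s}.$$

**Hankel matrices and spectral learning.** Let $\ell=\ell_1+\ell_2+1$, $\mathcal U=\Sigma^{\le\ell_1}$ and $\mathcal V=\Sigma^{\le\ell_2}$. A table $h\in\mathbb R^{\Sigma^\ell}$ extends to shorter words by padding with a fixed action and summing over the added observations. It defines $\mathcal U\times\mathcal V$ blocks $H(w,w')=h(ww')$ and $H_\sigma(w,w')=h(w\sigma w')$. The usual spectral algorithm, $\mathrm{Spectral}(h)$, computes a rank-$n$ SVD $H\approx USV^\top$ and returns
$$\alpha^\top=H(\epsilon,\cdot)V,\qquad A_\sigma=S^{-1}U^\top H_\sigma V,\qquad\beta=S^{-1}U^\top H(\cdot,\epsilon).\tag{1}$$

## 3. Single-Trajectory Learning with a Cycle

In this section $\ell=2n-1$ and $D=c\,n^5|\Sigma|\log(nm|\Sigma|)$, where $c$ is a sufficiently large absolute constant. An environment of rank at most $n$ is determined, among such environments, by its values on $\Sigma^\ell$.

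### 3.1. Most Cycles Excite Every Environment

The first result says that if two environments differ at many phases, they also differ on the actions actually played.

**Theorem 1 (Excitation).** *All but a fraction $e^{-D}$ of the cycles $W\in\mathcal A^{m\ell}$ have the following property. For all environments $f,g$ of rank at most $n$ and all $\tau>0$,*
$$\#\{j:\|f_j-g_j\|_\ell\ge\tau\}\le20Q\left(\frac{\|p_f-p_g\|^2}{\tau^2}+D\right).\tag{2}$$

The quantity $D$ does not depend on $\tau$. This is what makes exact identification possible.

**Corollary 1.** *There is an $n$-identifying cycle with $O\big(n^7|\Sigma|\log(n|\Sigma|)\,q^{2n-1}\big)$ states.*

Indeed, some $m=O(Qn^6|\Sigma|\log(n|\Sigma|))$ satisfies $m>20QD$. Equal trajectory laws give $p_f=p_g$. Letting $\tau\to0$ in (2) then shows that $f_j=g_j$ for some $j$.

**Remark 1.** *The classical homing argument gives an explicit but much longer cycle. For an action word $x$, let $K_x=\{z\in V_f+V_g:z(x,\cdot)=0\}$. While $K_xT_x\ne\{0\}$, appending at most $2n-1$ suitable actions to $x$ lowers $\dim K_x$. Hence $K_xT_x=\{0\}$ for some $x$ of length at most $2n(2n-1)$. A de Bruijn cycle of that order contains $x$, so it is $n$-identifying.*

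### 3.2. Finite-Sample Results

Let $\hat g$ minimize $\|\hat p-p_g\|^2$, up to an additive error $1/M$, over environments of rank at most $n$. The minimization may be restricted to any subclass containing the target, such as $n$-state POMDPs.

**Theorem 2 (Single trajectory, general case).** *Let $\rho\in(0,1)$ and $m\ge40QD/\rho$, and let $W$ have the property in Theorem 1. Let $f$ have rank at most $n$ and mixing coefficient $\eta<\infty$. For every $t=Mk$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all but $\rho m$ phases satisfy*
$$\|\hat g_j-f_j\|_\ell\le108\,\eta\sqrt{\frac{\ell\,Q\,\big(D+\log(4/\delta)\big)}{\rho\,t}}.$$
*On the same event, every phase satisfies this bound multiplied by a constant $G$ that depends only on $n$, $m$ and $|\Sigma|$.*

The cycle does not depend on $t$ or $\eta$, and no singular value appears. The factor $Q$ is also the second moment of the importance weight of a block under uniformly random actions. We do not claim that $\hat g$ can be computed efficiently.

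### 3.3. Sketch of the Proof of Theorem 1

**Rescaling step.** The difference $(f_1-g_1)/\tau$ is computed by a WFA with $2n$ states. As $\tau\to0$, the weights of the obvious representation blow up. We instead use a basis of $V_f+V_g$ that is orthonormal for $\|\cdot\|_\ell$. In this basis, products of $k$ transition matrices are bounded by a polynomial in $k$ that does not depend on $f$ or $g$.

**Periodicity step.** We may assume that some phase has $\|f_j-g_j\|_\ell\le\tau$. Going around the cycle from that phase bounds the rescaled initial vector. All rescaled differences therefore lie in one bounded family, which has a net of size $e^D$.

**Martingale step.** For a fixed automaton in the net, the state at phase $j$ is independent of the random block $u_j$. On average, that block reveals a fraction $1/Q$ of its squared norm. A lower-tail bound and a union bound over the net give (2).

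## 4. A Spectral Algorithm for Cycles

We now take $\ell=\ell_1+\ell_2+1$, which may be much smaller than $2n-1$. As in Balle & Maillard (2017), the target is a Cesàro average, here $\bar f=\frac1m\sum_jf_j$.

Treating the actions as if they were uniformly random gives the estimate
$$h_0(u,o)=\frac Qm\sum_{j:\,u_j=u}\hat p(j,o).$$
Put $\omega_j(u)=Q\,\mathbb I\{u_j=u\}-1$. As $t\to\infty$, the error $h_0-\bar f$ tends to $\frac1m\sum_j\omega_j(u)f_j(u,o)$, which need not vanish. Algorithm 1 predicts this bias from the current model and subtracts it. The iteration is in the spirit of singular value projection (Jain et al., 2010).

> **Algorithm 1: Spectral Learning under a Cycle**
>
> **Input:** rank $n$, cycle $W$, trajectory of length $t$
>
> Set $h=h_0$ and repeat the following $\lceil\log_2t\rceil$ times:
> 1. Compute $\langle\alpha,\beta,\{A_\sigma\}\rangle=\mathrm{Spectral}(h)$.
> 2. Put $\tilde A_a=A_a+(\beta-A_a\beta)\beta^\top/\|\beta\|^2$ for each action $a$.
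> 3. Find the row vector $x_1$ with $x_1\tilde A_W=x_1$ and $x_1\beta=1$.
> 4. Put $x_{j+1}=x_j\tilde A_{u_j}$ and $g_j(w)=x_jA_w\beta$.
> 5. Set $h(u,o)=h_0(u,o)-\frac1m\sum_j\omega_j(u)\,g_j(u,o)$.
>
> **Return** $h$ and $\mathrm{Spectral}(h)$

Let $f^*$ be the Cesàro limit of $f$ under uniformly random actions. The following assumption does not involve the cycle.

**Assumption 1 (Conditioning).** *The environment $f$ has rank $n$, and the $n$-th singular value of the $\mathcal U\times\mathcal V$ Hankel block of $f^*$ is at least $1/\Lambda$. Moreover, there are $C\ge1$ and $\theta\in(0,1)$ with $C/(1-\theta)\le\Lambda$ such that*
$$\|zT_x\|_\ell\le C\theta^{|x|}\|z\|_\ell$$
*for all action words $x$ and all $z\in V_f$ with $z(\epsilon)=0$.*

**Theorem 3 (Single trajectory, spectral).** *There is an absolute constant $c$ such that the following holds for $\Lambda\ge|\Sigma|^\ell$, $m\ge\Lambda^c$, and all but a fraction $e^{-\Lambda}$ of the cycles. For every $f$ satisfying Assumption 1, every $\delta\in(0,1)$ and every $t=Mk\ge\Lambda^c\log(2/\delta)$, the output of Algorithm 1 satisfies*
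$$\|h-\bar f\|_\ell\le\Lambda^c\sqrt{\frac{\log(2/\delta)}t}$$
*with probability at least $1-\delta$.*

The algorithm uses $O(\log t)$ SVDs and $\mathrm{poly}(t,\Lambda)$ other arithmetic operations. The proof also shows that the returned WFA is within $\Lambda^{O(1)}\|h-\bar f\|_\ell$ of an exact representation of $\bar f$. That representation has the transition matrices of $f$, up to a change of basis.

## 5. How Many States Are Necessary

The combination locks of Moore (1956) suggest that about $q^n$ states should be enough. The next result shows that the exponent $2n$ is the right one.

**Theorem 4 (Lower bound).** *Let $n\ge4$, and let $J\ge1$ be an integer with $q\ge4J-2$. Every $n$-identifying deterministic policy has at least*
$$\max\left\{q^{\,n-3},\ \frac1{2J}\left(\frac{(q-4J+4)(q-4J+3)}{(2J)^{1/J}}\right)^{n-3}\right\}$$
*states. This holds even if the policy only has to identify $n$-state POMDPs with two observations whose transition matrices contract total variation by $1/2$.*

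For $J=1$ the base is $\binom q2$. For large $q$, the choice $J=\lceil\sqrt{q\log q}\rceil$ is better. Together with Corollary 1, it shows that the least size $k^*(n)$ of an $n$-identifying deterministic policy satisfies
$$q-O\big(\sqrt{q\log q}\big)\le\liminf_{n\to\infty}k^*(n)^{1/2n}\le\limsup_{n\to\infty}k^*(n)^{1/2n}\le q .$$

The proof folds a lock of length about $2n$ into $n$ hidden states. One password leads to the end of a corridor, and a second password leads back through the same states. The two environments differ only at the far end, and the difference can be seen only on return.

## 6. Conclusion

Random exploration is unnecessary for learning a PSR from a single trajectory. A fixed cycle achieves the rate $t^{-1/2}$, and the memory it needs is about $2n\log_2q$ bits in general and logarithmic in $\Lambda$ for well-conditioned environments. Three questions remain open. We have not determined the exact growth rate of $k^*(n)$ for fixed $q$. Our short cycles come from a counting argument, so an explicit construction would be of interest. We also do not know whether the guarantee of Theorem 2 can be attained in time polynomial in $t$.

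# Supplementary Material

## A. Concentration of the Profile

**Proof of Lemma 1.** Let $Y_r$ be the $r$-th observation block. Extend $v$ periodically in its first argument, and put
$$Z=M\langle\hat p,v\rangle=\sum_{r=1}^{Mm}v(r,Y_r).$$
Let $c_r=\max_o|v(r,o)|$ for $r\le Mm$, and $c_r=0$ afterwards. Then $\sum_rc_r^2\le M\|v\|^2$.

Set $\mu_0=1$. Conditionally on the past, the $r$-th increment of the Doob martingale of $Z$ lies in an interval of length at most $2\sum_{h\ge0}\mu_hc_{r+h}$. By Young's inequality, the squared lengths sum to at most $4\eta^2M\|v\|^2$. The Azuma–Hoeffding inequality gives $|Z-\mathbb EZ|\le\eta\|v\|\sqrt{2Ms}$ with probability at least $1-2e^{-s}$.

If the trajectory started from $f_1$, the mean of $Z$ would be $M\langle p_f,v\rangle$. Both $f$ and $f_1$ are states, so
$$|\mathbb EZ-M\langle p_f,v\rangle|\le2\sum_r\mu_rc_r\le2\eta\|v\|.$$
Adding the two bounds and dividing by $M$ proves the lemma. ∎

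## B. Covering the Differences of Environments

We use the following fact several times. Suppose that, for $0\le j\le h$, all products of $j$ matrices from a family have operator norm at most $K\theta^j$. Change each matrix by at most $\zeta$. Expanding a product of $j\le h$ changed matrices shows that
$$\text{its norm is at most }K(\theta+K\zeta)^j,\quad\text{and it has moved by at most }K\big((\theta+K\zeta)^j-\theta^j\big).\tag{3}$$

The next lemma is a form of the uniform product bound of Colbrook & Stepaniants (2026, Theorem 2.1). The case $h=d$ goes back to Bochi (2003). We include a proof because we need an explicit constant.

**Lemma 2 (Matrix products).** *Let $N$ and $N'$ be norms on a real space of dimension at most $d$. Consider operators of $N'$-norm at most $1$ and $N$-norm at most $b$, where $b\ge1$. Any product of at most $h$ of them, with $h\ge1$, has $N$-norm at most $4d^2(3d^2bh)^{d-1}$.*

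**Proof.** The bound increases with $d$, so assume that the dimension is $d$. For positive weights $r$, write $|z|_r=\sum_ir_i|z_i|$, and let $|z|_1$ be the unweighted norm. By John's theorem, every norm is within a factor $\sqrt d$ of a Euclidean norm. Diagonalizing the two Euclidean norms simultaneously gives coordinates and weights $r_1\le\dots\le r_d$ with
$$|z|_1/d\le N(z)\le|z|_1,\qquad|z|_r/d\le N'(z)\le|z|_r .$$
Each operator, acting on row vectors, has absolute row sums at most $db$. Each product has $|\cdot|_r$-norm at most $d$.

Let $R=3d^2bh$. Cut the indices into blocks wherever $r_{i+1}>Rr_i$. Define new weights by $s_1=1$ and $s_{i+1}/s_i=\min(r_{i+1}/r_i,R)$.

From each matrix, delete the entries $(i,j)$ for which $j$ lies in an earlier block than $i$. The deleted part has norm at most $db/R=1/(3dh)$ for both $|\cdot|_r$ and $|\cdot|_s$. By (3), products of at most $h$ truncated matrices have $|\cdot|_r$-norm at most $2d$.

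These products are block upper triangular, and $s_j/s_i\le r_j/r_i$ on their support. So their $|\cdot|_s$-norm is also at most $2d$. Restoring the deleted entries and using (3) again, the original products have $|\cdot|_s$-norm at most $4d$. The claim follows from $N\le|\cdot|_s\le dR^{d-1}N$. ∎

In the rest of this appendix and in Appendix C, $d=2n$ and $\ell=d-1$.

**Lemma 3 (Rescaling).** *There is $G\ge1$ with $\log G=O(n^2\log(nm|\Sigma|))$ such that the following holds for all $f,g$ of rank at most $n$. On $V_f+V_g$, the seminorm $\|\cdot\|_\ell$ is a norm. For this norm, the functional $z\mapsto z(\epsilon)$, the shifts $T_\sigma$, and the operators $T_x$ with $x\in\mathcal A^{\le k}$ all have norm at most $G$.*

**Proof.** Let $N'(z)=\sup_P|(zP)(\epsilon)|$, where $P$ ranges over finite products of the $T_\sigma$ and $T_a$. Each $(fP)(\epsilon)$ and $(gP)(\epsilon)$ is a probability, so $N'$ is finite on $V_f+V_g$. It is a norm, and all $T_\sigma$ and $T_a$ have $N'$-norm at most $1$.

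Let $b=8d^2(3d^3)^{d-1}$ and $N(z)=\sup_wb^{-|w|}|z(w)|$. Each $T_\sigma$ has $N$-norm at most $b$. For $w\in\Sigma^d$, Lemma 2 gives $N(zT_w)\le b^dN(z)/2$. Words of length at least $d$ therefore contribute at most $N(z)/2$ to the supremum, and so
$$N(z)=\max_{|w|\le\ell}b^{-|w|}|z(w)|.$$
Every $z\in V_f+V_g$ satisfies $\sum_oz(w\,(a,o))=z(w)$. Hence
$$|z(\epsilon)|\le N(z)\le|\Sigma|^{\ell/2}\|z\|_\ell,\qquad\|z\|_\ell\le|\Sigma|^{\ell/2}b^\ell N(z).$$
Each $T_a$ has $N$-norm at most $|\Sigma|b$. A second application of Lemma 2 shows that we may take
$$G=4d^2|\Sigma|^\ell b^\ell\,(3d^2|\Sigma|bk)^{d-1}.\qquad∎$$

Call a $d$-state WFA *tame* if $\alpha$, $\beta$, all $A_\sigma$, and all $A_x$ with $x\in\mathcal A^{\le k}$ have norm at most $G$. Lemma 3 has the following consequence:
$$\text{if }\tau\ge\min_j\|f_j-g_j\|_\ell\text{ and }\tau>0,\text{ then }(f_1-g_1)/\tau\text{ is computed by a tame WFA.}\tag{4}$$
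To see this, note that $f_1-g_1=(f_j-g_j)T_{u_j\cdots u_m}$ for every $j$, so $\|f_1-g_1\|_\ell\le G\tau$. Now write the shifts in an orthonormal basis of $V_f+V_g$, padding with zeros if needed.

**Lemma 4 (Net).** *There is a set $\mathcal N$ of at most $e^D$ tame WFA, independent of $W$, with the following property. For every tame WFA, some member of $\mathcal N$ reproduces all the values $\alpha^\top A_xA_w\beta$, for $x\in\mathcal A^{\le k}$ and $w\in\Sigma^\ell$, to within $\xi=1/(2m|\Sigma|^\ell)$.*

**Proof.** Suppose that the vectors and matrices of two tame WFA differ by at most $\zeta$ in norm. Exchange the factors of $\alpha^\top A_xA_w\beta$ one at a time, bounding each remaining run of action matrices by $G$. The values differ by at most $(k|\mathcal O|+\ell+2)G^{\ell+4}\zeta$. Choose $\zeta$ to make this equal to $\xi$.

There are $d^2|\Sigma|+2d$ parameters, each in $[-G,G]$. Divide this cube into cells of side $\zeta/d$, and choose a tame WFA from each cell that contains one. Then
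$$\log|\mathcal N|\le(d^2|\Sigma|+2d)\log(1+2Gd/\zeta)=O\big(n^5|\Sigma|\log(nm|\Sigma|)\big).\qquad∎$$

## C. Excitation and the Least-Squares Estimator

**Proof of Theorem 1.**

**Step 1: The net.** Draw $u_1,\dots,u_m$ independently and uniformly. For a member of $\mathcal N$, let $z'_j(w)=\alpha^\top A_{u_1\cdots u_{j-1}}A_w\beta$, and put
$$X_j=\min\Big(1,\sum_oz'_j(u_j,o)^2\Big),\qquad y_j=\frac1Q\min\big(1,\|z'_j\|_\ell^2\big).$$
The blocks $u_1,\dots,u_{j-1}$ determine $y_j$, and the conditional mean of $X_j$ given these blocks is at least $y_j$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we get $\mathbb E\exp\sum_j(y_j/2-X_j)\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-D}$ every member of $\mathcal N$ satisfies
$$\sum_jy_j\le2\sum_jX_j+4D.\tag{5}$$
Fix a cycle for which this holds.

**Step 2: Arbitrary environments.** We may assume $\tau\ge\min_j\|f_j-g_j\|_\ell$. Otherwise, raising $\tau$ to this minimum preserves the left side of (2) and does not increase the right side.

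By (4) and Lemma 4, some member of $\mathcal N$ has $z'_j$ within $\xi$ of $(f_j-g_j)/\tau$ on every word in $\Sigma^\ell$, for every $j$. Each phase counted in (2) has $\|z'_j\|_\ell\ge1/2$, and hence $y_j\ge1/(4Q)$. Also,
$$\sum_jX_j\le\frac{2\|p_f-p_g\|^2}{\tau^2}+2m|\mathcal O|^\ell\xi^2\le\frac{2\|p_f-p_g\|^2}{\tau^2}+\frac12 .$$
By (5), the count is at most $4Q\big(4\|p_f-p_g\|^2/\tau^2+1+4D\big)$. This implies (2). ∎

**Proof of Theorem 2.**

**Step 1: A good event.** Each member of $\mathcal N$ defines a vector $v(j,o)=z'_j(u_j,o)$. Apply Lemma 1 with $s=D+\log(4/\delta)$ to these vectors and to the $m|\mathcal O|^\ell\le e^D$ coordinate vectors. All the resulting bounds hold together with probability at least $1-\delta$. We work on this event.

**Step 2: The profile.** Let $\Delta=p_{\hat g}-p_f$, and suppose $\Delta\ne0$. With $\tau=\|\Delta\|$, the count in (2) is at most $40QD<m$, so (4) applies. By Lemma 4, $\Delta/\|\Delta\|$ is within $1/2$ of one of the vectors $v$ in the norm $|\cdot|_1$. In particular $\|v\|\le3/2$. Step 1 then gives
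$$\langle\hat p-p_f,\Delta\rangle\le8\eta\sqrt{s/M}\,\|\Delta\|.$$
The definition of $\hat g$ gives $\|\Delta\|^2\le2\langle\hat p-p_f,\Delta\rangle+1/M$. Therefore $\|\Delta\|\le17\eta\sqrt{s/M}$, which also holds when $\Delta=0$.

**Step 3: The phases.** Apply (2) with $\tau=108\,\eta\sqrt{Qs/(\rho mM)}$. Each of the two terms on the right is at most $\rho m/2$. Since $mM=t/\ell$, this proves the first claim. Every phase is reached from every other by at most $k$ actions, so Lemma 3 gives the second. ∎

## D. Analysis of the Spectral Algorithm

We write $x\lesssim y$ for $x\le\Lambda^{O(1)}y$, with an absolute exponent that does not depend on $c$. Note that $n$, $\ell$, $Q$, $|\mathcal U|$ and $|\mathcal V|$ are all at most $\Lambda$.

**Lemma 5 (Balance).** *Fix $\Gamma$ with $1\le\Gamma\lesssim1$. All but a fraction $e^{-\Lambda}$ of the cycles have the following property. Let $\{B_a\}$ be square matrices of size at most $2n$ whose products all have norm at most $\Gamma$. Let $\|v\|\le\Gamma$ and $v_j=vB_{u_1\cdots u_{j-1}}$. Then for all $u\in\mathcal A^\ell$,*
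$$\Big\|\frac1m\sum_j\omega_j(u)v_j\Big\|\lesssim m^{-1/3}.$$

**Proof.** If the parameters of two such systems differ by at most $\zeta$, their orbits differ by at most $(k+1)\Gamma^3\zeta$ along every word of length at most $k$. As in Lemma 4, there is a net that approximates all orbits to within $1/m$, and the logarithm of its size is $\lesssim\log2m$.

For a fixed member of the net, a fixed $u$ and a fixed coordinate, the terms $\omega_j(u)v_j$ are martingale differences bounded by $Q\Gamma^2$. Azuma's inequality and a union bound give an error $\lesssim\sqrt{\log(2m)/m}\lesssim m^{-1/3}$. The approximation adds at most $Q/m$. ∎

**Proof of Theorem 3.** Take $\Gamma$ large enough for the two systems below, and fix a cycle as in Lemma 5.

**Step 1: Conditioning of $\bar f$.** The Hankel block of $f^*$ has rank $n$. So restriction to $\mathcal V$ is injective on $V_f$, and $\|\cdot\|_\ell$ is a norm there. Write $z=z(\epsilon)f+z_0$ with $z_0(\epsilon)=0$. Assumption 1 then shows that every $T_x$ has norm $\lesssim1$ on $V_f$. By Lemma 5,
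$$\Big\|\frac1m\sum_j\omega_j(u)f_j\Big\|_\ell\lesssim m^{-1/3}\quad\text{for all }u.\tag{6}$$
Let $T_*=\frac1Q\sum_uT_u$. Since $\bar f=\frac1m\sum_jf_jT_{u_j}$,
$$e:=\bar f-\bar fT_*=\frac1Q\sum_u\Big(\frac1m\sum_j\omega_j(u)f_j\Big)T_u .$$
We have $e(\epsilon)=0$ and $\bar f-f^*=\sum_{i\ge0}eT_*^i$. Hence $\|\bar f-f^*\|_\ell\lesssim m^{-1/3}$. For large $c$, the Hankel block $\bar H$ of $\bar f$ has $n$-th singular value at least $1/(2\Lambda)$.

**Step 2: Sampling error.** Define $\nu$ by
$$h_0(u,o)=\bar f(u,o)+\frac1m\sum_j\omega_j(u)f_j(u,o)+\nu(u,o).$$
Each entry of $\nu$ has the form $\langle\hat p-p_f,v\rangle$ with $\|v\|\le Q/\sqrt m$. Assumption 1 gives $\mu_h\le|\Sigma|^\ell C\theta^{h-1}$, so $\eta\lesssim1$. By Lemma 1 and a union bound, $\|\nu\|_\ell\lesssim\sqrt{\log(2/\delta)/t}$ with probability at least $1-\delta$. We work on this event.

**Step 3: One spectral step.** Suppose $\|h-\bar f\|_\ell\le\zeta$, where $0<\zeta\le\zeta_0=\Lambda^{-c_1}$ and $c_1$ is a large absolute constant. The exponents hidden below do not depend on $c_1$.

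Let $U,S,V$ come from the SVD for $h$, and put $K=U^\top\bar HV$. Then $\|K-S\|\lesssim\zeta$, and Weyl's inequality gives $\|S^{-1}\|,\|K^{-1}\|\le4\Lambda$. Define $\alpha^*,A^*_\sigma,\beta^*$ by (1), using $K$ and the blocks of $\bar f$ in place of $S$ and the blocks of $h$. These differ from $\alpha,A_\sigma,\beta$ by $\lesssim\zeta$.

The starred WFA computes $\bar f$ exactly. Indeed, an $n$-state representation of $\bar f$ gives a factorization $\bar H=PR$. Since $K=(U^\top P)(RV)$ is invertible, the starred WFA is that representation conjugated by $RV$. It also follows that $A^*_w=K^{-1}U^\top\bar H_wV$ for every $w$, where $\bar H_w(w',w'')=\bar f(w'ww'')\in[0,1]$. Thus $\|A^*_w\|\lesssim1$.

The map $x\mapsto(w\mapsto xA^*_w\beta^*)$ is an isomorphism from $\mathbb R^n$ to $V_f$, with inverse $z\mapsto z|_{\mathcal V}V$. Both maps have norm $\lesssim1$. So products of the $A^*_a$ have norm $\lesssim1$, and products of length $i$ have norm $\lesssim\theta^i$ on $\{y:y\beta^*=0\}$.

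Since $\alpha^{*\top}\beta^*=1$, we have $1/\|\beta^*\|\lesssim1$. The matrix $I+(\beta-\beta^*)\beta^{*\top}/\|\beta^*\|^2$ maps $\beta^*$ to $\beta$ and is within $\lesssim\zeta$ of the identity. After conjugating the starred WFA by it, we may assume $\beta^*=\beta$.

Now $\tilde A_a\beta=A^*_a\beta=\beta$ and $\|\tilde A_a-A^*_a\|\lesssim\zeta$. By (3), products of $i$ matrices $\tilde A_a$ have norm $\lesssim((1+\theta)/2)^i$ on $\beta^\perp$. In particular, the vector $x_1$ in Algorithm 1 exists and is unique. Again by (3), $\|A_w\beta-A^*_w\beta\|\lesssim\zeta$ for $w\in\Sigma^\ell$.

**Step 4: The bias halves.** Let $x^*_j$ be the coordinates of $f_j$, and let $y_j=(x_j-x^*_j)/\zeta\in\beta^\perp$. The pairs $(x^*_j,y_j)$ form a periodic orbit of the linear maps
$$B_a:(x,y)\mapsto\big(xA^*_a,\ y\tilde A_a+x(\tilde A_a-A^*_a)/\zeta\big)$$
on $\mathbb R^n\times\beta^\perp$. Summing a geometric series shows that all products of the $B_a$ have norm $\lesssim1$. Repeating the cycle makes the contribution of the initial $y$ tend to zero, so periodicity also gives $\|y_1\|\lesssim1$. Moreover,
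$$g_j(w)-f_j(w)=x^*_j(A_w\beta-A^*_w\beta)+\zeta\,y_jA_w\beta .$$
This is a linear functional of $(x^*_j,y_j)$ that does not depend on $j$ and has norm $\lesssim\zeta$. The updated table $h'$ satisfies
$$(h'-\bar f)(u,o)=\nu(u,o)-\frac1m\sum_j\omega_j(u)(g_j-f_j)(u,o).$$
By Lemma 5, the last sum has norm $\lesssim\zeta m^{-1/3}$. For large $c$, it follows that $\|h'-\bar f\|_\ell\le\|\nu\|_\ell+\zeta/2$.

**Step 5: Iteration.** Choose $c$ large compared with $c_1$. Then $\|\nu\|_\ell\le\zeta_0/2$, and (6) gives $\|h_0-\bar f\|_\ell\le\zeta_0$. Steps 3 and 4 therefore apply in every round. After $\lceil\log_2t\rceil$ rounds, the error is at most $2\|\nu\|_\ell+1/t$. ∎

## E. The Lower Bound

**Proof of Theorem 4.**

**Step 1: Folded locks.** Let $r=n-3$. A *lock* assigns a forward label $F_i\in\mathcal A$ and a backward label $B_i\in\mathcal A$ to each position $1\le i\le r$. We require any two labels at positions at distance at most $2J-2$ to be different; in particular $F_i\ne B_i$. Choosing the labels position by position shows that there are at least
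$$\big((q-4J+4)(q-4J+3)\big)^r$$
locks.

A lock defines two deterministic walks on the $n$ points $\{0,1,\dots,r+1,\bot\}$.

- Every action sends $0$ to $1$ and fixes $\bot$.
- At a position $1\le i\le r$, action $F_i$ leads to $i+1$, action $B_i$ leads to $i-1$, and every other action leads to $\bot$.
- At $r+1$, every action leads to $r$ in the first walk and to $\bot$ in the second.

Let $f$ and $g$ be the corresponding POMDPs, started at $0$. At each step the hidden state jumps to $0$ with probability $1/2$ and otherwise follows the walk. The observation is $1$ if the new hidden state is $0$, and $0$ otherwise. Every transition matrix contracts total variation by $1/2$.

An infinite action word *opens* the lock if the first walk, started at $0$, returns to $0$ and visits $r+1$ before its first return. Such words exist and distinguish $f$ from $g$. Conditioning any state of $f$ on the observation $1$ gives $f$, and the same holds for $g$. So $f$ and $g$ have no common state.

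Consider a deterministic policy with $k$ states. From each of its states it plays one fixed infinite word for as long as it observes $0$. Suppose that none of these $k$ words opens the lock. Then the two walks have the same first return time, possibly infinite, along each word. By induction over the visits to $0$, the environments $f$ and $g$ give the same trajectory law. An $n$-identifying policy must therefore open every lock with one of its $k$ words.

**Step 2: Records.** Fix an infinite word $x$. For each lock that $x$ opens, define a *record* in $\{+,-\}^r$ whose $i$-th sign is the direction of the first step out of position $i$.

The record and $x$ determine the lock. On the first visit to a position, the record says which label the current letter is. On a later visit, the letter is either a known label or the remaining one. All $2r$ labels are used before the walk returns to $0$.

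We claim the following. *Suppose the records of two opened locks $L$ and $L'$ agree before position $i$, and have $-$ and $+$ respectively at $i$. Then the record of $L'$ has $+$ at every position from $i$ to $\min(i+J-1,r)$.*

The two walks coincide until the time $s$ of their first arrival at $i$, so the locks share $F_1,\dots,F_{i-1}$. After time $s$, the walk of $L$ makes exactly $a\ge1$ consecutive backward steps. If the claim fails, the walk of $L'$ makes exactly $b$ forward steps, with $1\le b\le J-1$ and $i+b\le r$, and then exactly $c\ge1$ backward steps. Both backward runs stop at positions at least $1$ and are followed by a forward step, because both walks reach $r+1$ before $0$. There are three cases.

- **$a\le b+c$.** The letter $x_{s+a+1}$ is the shared label $F_{i-a}$. The walk of $L'$ uses this letter at position $i-a+2\min(a,b)$. So $L'$ has equal labels at distance $2\min(a,b)$.
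- **$a>b+c$ and $c>b$.** The letter $x_{s+b+c+1}$ is the label $B_{i-b-c}$ of $L$. It is also the shared label $F_{i+b-c}$. So $L$ has equal labels at distance $2b$.
- **$a>b+c$ and $c\le b$.** The letters $x_{s+b+c+1}$ and $x_{s+b-c+1}$ both equal the forward label of $L'$ at $i+b-c$. In $L$ they are $B_{i-b-c}$ and $B_{i-b+c}$. So $L$ has equal labels at distance $2c$.

In each case the distance lies between $2$ and $2J-2$, which is forbidden. This proves the claim.

**Step 3: Counting.** Let $R(i)$ be the largest number of records that share their first $r-i$ signs, and put $R(i)=1$ for $i\le0$. The claim gives $R(i)\le R(i-1)+R(i-J)$.

Let $\lambda=(2J)^{1/J}$. Since $(1-\frac1{2J})^J\ge\frac12\ge\frac1{2J}$, we have $1/\lambda\le1-\frac1{2J}$, and hence $\lambda^J\ge\lambda^{J-1}+1$. By induction, $R(i)\le\lambda^{i+J-1}$ for $i\ge1-J$. Each word therefore opens at most $2J\lambda^r$ locks. Dividing the number of locks by this quantity gives the second bound in the theorem.

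For the first bound we use ordinary combination locks. Remove the backward labels, allow arbitrary $F_1,\dots,F_r$, and send $r+1$ to $0$ in the first walk. The argument of Step 1 is unchanged, and each word opens exactly one of the $q^r$ locks. ∎
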